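\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}\newcommand{\bOmega}{\boldsymbol{\Omega}}
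\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde L}\newcommand{\tU}{\tilde U}
\newcommand{\dfX}{\mathrm{df}_X}\newcommand{\dfZ}{\mathrm{df}_Z}
\newcommand{\seff}{s_{\rm eff}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\def\trans{^{\rm T}}\def\wh{\widehat}\def\wt{\widetilde}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Minimax Rates for Transductive Matrix Completion with Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task learning, an incomplete $n\times d$ feature matrix $\bX_\star$ and an $n\times m$ target matrix $\bZ_\star$ often have a small joint rank $r$, and aggregates $\bB=\bA\bX_\star$ of the features are often known. The existing guarantee credits such calibration information with a constant factor in the feature error. We determine its actual effect. Let $q$ and $s$ be the ranks of $\bA$ and $\bB$, and let the sampling probabilities be of order $p$. Two convex programs recover the features with squared error of order $\{r(n-q)+(r-s)d\}/p$ and, when the sampling probabilities of the features are known, the target with squared error of order $\{rm+(r-s)n+(n-q)\seff\}/p$. Here $\seff\le s$ is an explicit function of $\norm{\bZ_\star}_F$ and the singular values of $\bA^+\bB$. These bounds hold for exponential family responses, for every pair $(\bA,\bB)$ and at every sampling rate, with no logarithmic factor. They match minimax lower bounds that we prove for each fixed regular pair. In particular, $r$ constraints can improve the order of both errors. Under the assumptions of the existing guarantee, a second tuning gives a bound that is never of larger order than that guarantee.
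\end{abstract}

\section{Introduction}
Recommender systems, medical records and sample surveys collect many responses on the same individuals, together with features that describe them. The responses may be binary, counts or continuous, and most responses and features are typically missing. Multi-task learning uses the structure shared by all these variables to fill in the gaps.

Matrix completion (MC) expresses this structure through a low-rank assumption. Goldberg et al.\ (2010) \cite{goldberg} completed features and labels jointly. Error bounds for noisy MC were obtained in \cite{klt,klopp14}, and logarithmic factors were removed from them in \cite{klopp15,liuweng} when the sampling is not too sparse. Alaya and Klopp (2019) \cite{alaya} treated several matrices with different exponential family distributions.

Calibration \cite{deville} is the survey sampling practice of forcing estimates to agree with known aggregates. Wang, Zhang, Mao and Wang (2023) \cite{wang} brought it to MC. They considered $\bM_\star=[\bX_\star,\bZ_\star]\in\R^{n\times D}$ of rank $r$, where $D=d+m$, under the constraint $\bA\bX_\star=\bB$. Suppose that all sampling probabilities are at least $p$ and that their row and column sums are at most $\gamma$. Up to a constant, their statistical guarantee \cite[Theorem 2]{wang} reads
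\begin{align}\label{old}
\norm{\wh\bX-\bX_\star}_F^2+\norm{\wh\bZ-\bZ_\star}_F^2\le \frac{c\kappa r}{p^2}\{\gamma+\log^3(n\vee D)\},
\end{align}
where $\kappa$ is the noise constant in \eqref{kappa} below. Calibration enters their theorem only through a weight on the first term, and their condition on the tuning parameter keeps this weight bounded.\footnote{The weight is derived from $\norm{\bA\bT}_F\ge\sigma_{\min}(\bA)\norm{\bT}_F$. With a positive constant, this holds for all $\bT$ only if $\bA$ has rank $n$. We use no result of \cite{wang}.} Since $\gamma\ge p(n\vee D)$, the right side of \eqref{old} is at least of order $r(n+D)/p$, which is the rate of \cite{alaya} without calibration.

Other kinds of side information are better understood. Inductive MC starts from given row and column subspaces. Separate nuclear norm penalties on the components defined by such subspaces were used in \cite{chiang,ledent,agarwal}, and we borrow this device. Yang and Ma (2026) \cite{yangma} obtained noisy rates governed by the subspace dimensions, under uniform sampling and incoherence and up to logarithmic and condition number factors. Transfer of subspaces from auxiliary matrices was studied in \cite{he,jalan}, and recovery from fully observed rows and columns in \cite{caicai}. To our knowledge, \eqref{old} has remained the best bound for the calibrated problem, and no lower bound has been available.

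In this paper, we find the minimax rates of the calibrated problem for the two blocks separately. Write $q=\rank(\bA)$ and $s=\rank(\bB)$. First, calibration replaces the dimensions $r(n+d)$ and $r(n+m)$ of the two blocks by
\[
r(n-q)+(r-s)d\qquad\text{and}\qquad r(n+m)-sq,
\]
with no condition on $\bA$ or $\bB$ (Theorem \ref{T1}). Second, the target can gain much more than this count of parameters suggests. Large singular values of $\bA^+\bB$ certify that the noisy features locate part of the column space of $\bM_\star$, and Theorem \ref{T2} quantifies the resulting gain. Third, Theorem \ref{T3} gives matching lower bounds for each fixed regular pair $(\bA,\bB)$, including the dependence on these singular values.

\textit{Notations}. We write $\norm{\cdot}_F$, $\norm{\cdot}$, $\norm{\cdot}_\star$ and $\norm{\cdot}_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms, and $\bA^+$ for the Moore--Penrose inverse. Projections are orthogonal, and $x_+=x\vee0$. The letter $c$ stands for positive absolute constants that may change between occurrences. We put $\Lambda=\log(n+D)>1$.

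\section{Model and Algorithm}\label{model}
We work in the model of \cite{wang}. Let $\bM_\star=[\bX_\star,\bZ_\star]$, with $\bX_\star\in\R^{n\times d}$ and $\bZ_\star\in\R^{n\times m}$, have rank at most $r$, where $r\ge1$. Each position $e=(i,j)$ carries a variable $y_e$. In the feature block, $y_e=M_{\star,e}+\epsilon_e$ with centered noise $\epsilon_e$, and we set $g_e(z)=z^2/2$. In the target block, $y_e$ has density $\exp\{yM_{\star,e}-g_e(M_{\star,e})\}$ with respect to a base measure, where the known family may vary between tasks. We observe $y_e$ when $R_e=1$, where $R_e$ is Bernoulli with mean $\pi_e$. All the $y_e$ and $R_e$ are independent. The fixed matrices $\bA$ and $\bB=\bA\bX_\star$ are known.

The calibration information is summarized by
\[
\bC=\bA^+\bB=\bU\bSigma\bV\trans,\qquad \bN=\bI-\bA^+\bA,\qquad k=n-q.
\]
Here $\bU\bSigma\bV\trans$ is a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_s>0$. The matrix $\bN$ is the projection onto $\ker\bA$, which has dimension $k$. The equation $\bA\bX=\bB$ is equivalent to $\bX=\bC+\bN\bX$, and $\bN\bU=\bzero$.

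Our loss is the negative quasi log-likelihood, modified outside the range of the true entries. With the constants $\alpha,\delta,\tL,\tU,\bar p,\gamma$ of Section \ref{theory}, set
\begin{align}\label{kappa}
\kappa=\alpha^2+\frac{\tU\vee\delta^{-2}}{\tL^2},\qquad b=128\sqrt\kappa .
\end{align}
Let $\bar g_e$ be the continuously differentiable function that equals $g_e$ on $[-\alpha,\alpha]$ and has second derivative $\tL$ elsewhere. For a candidate $\bS$ for either block, define
\begin{align*}
f_e(z)&=\bar g_e(z)-y_ez+|y_e-g_e'(0)|\,(|z|-b)_+,\\
\ell(\bS)&=\sum_e\left\{R_ef_e(S_e)+\tL\bar p\,(|S_e|-b)_+^2\right\},
\end{align*}
where the sum runs over the positions of that block.

We penalize five \emph{components}, each given by a pair of projections $(\bP_l,\bQ_l)$. For the features, take $\bP_1=\bP_2=\bN$, $\bQ_1=\bV\bV\trans$ and $\bQ_2=\bI-\bV\bV\trans$, and let
\begin{align}\label{Xhat}
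\wh\bX\in\argmin_{\bA\bX=\bB}\Big\{\ell(\bX)+\sum_{l=1}^2\tau_l\norm{\bP_l\bX\bQ_l}_\star\Big\}.
\end{align}
A \emph{pilot} is any matrix $\wt\bX$ that is computed without the responses and satisfies $\bA\wt\bX=\bB$. One example is $\wh\bX$. If the $\pi_e$ of the feature block are known, another is the calibrated Horvitz--Thompson \cite{ht} estimator
\begin{align}\label{HT}
\wt\bX=\bC+\bN\bX^{\rm HT},\qquad X^{\rm HT}_e=R_ey_e/\pi_e .
\end{align}
Given a pilot, let $\bP_3$ be the projection onto the column space of $\wt\bX\bV$, and put
\[
\bP_4=\bN+\bU\bU\trans-\bP_3,\qquad \bP_5=\bI-\bN-\bU\bU\trans,\qquad \bQ_3=\bQ_4=\bQ_5=\bI .
\]
By Lemma \ref{ranks}, $\bP_3,\bP_4,\bP_5$ are projections of ranks $s$, $k$ and $q-s$ that sum to $\bI$. Let
\begin{align}\label{Zhat}
\wh\bZ\in\argmin_{\bZ\in\R^{n\times m}}\Big\{\ell(\bZ)+\sum_{l=3}^5\tau_l\norm{\bP_l\bZ}_\star\Big\}.
\end{align}

Denote by $h_l$ the larger and by $\nu_l$ the smaller of $\rank(\bP_l)$ and $\rank(\bQ_l)$. Components with $\nu_l=0$ are dropped. We take $\tau_l=c_0\tL b\sqrt{\Gamma_l}$, where $c_0$ is a fixed, sufficiently large absolute constant, with one of two tunings:
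\[
\text{(I)}\quad\Gamma_l=\bar ph_l,\qquad\qquad\text{(II)}\quad\Gamma_l=\min(\gamma,\bar ph_l\Lambda)+\Lambda^2 .
\]
Algorithm \ref{alg} collects the steps. It does not use $r$. Both objectives are convex and coercive, so standard convex solvers apply. The proof of Lemma \ref{oracle} shows that an error $\varepsilon$ in an objective value adds at most $640\varepsilon/(\tL p)$ to the bound for that program.

\begin{algorithm}[t]
\caption{Completion along calibrated subspaces}\label{alg}
\KwIn{Observed entries; calibration matrices $\bA,\bB$; weights $\tau_1,\dots,\tau_5$.}
Compute $\bN$ and the singular value decomposition of $\bC=\bA^+\bB$.\\
Solve \eqref{Xhat} for $\wh\bX$.\\
Use the pilot \eqref{HT} if the feature probabilities are known, and $\wh\bX$ otherwise.\\
Form $\bP_3,\bP_4,\bP_5$ and solve \eqref{Zhat} for $\wh\bZ$.\\
\KwOut{$[\wh\bX,\wh\bZ]$.}
\end{algorithm}

\section{Theoretical Guarantee}\label{theory}
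The upper bounds rest on four assumptions.

\begin{assumption}\label{A1}
For all $e$, $0<p\le\pi_e\le\bar p\le1$. Every row sum and every column sum of the matrix $(\pi_e)$ is at most $\gamma$.
\end{assumption}
\begin{assumption}\label{A2}
$\norm{\bM_\star}_\infty\le\alpha$.
\end{assumption}
\begin{assumption}\label{A3}
For some $\delta>0$, every $g_e$ of the target block satisfies $0<L_\alpha\le g_e''\le U_\alpha$ on $[-\alpha-\delta,\alpha+\delta]$.
\end{assumption}
\begin{assumption}\label{A4}
The feature noise satisfies $\E\exp(\lambda\epsilon_e)\le\exp(\zeta\lambda^2/2)$ for all real $\lambda$.
\end{assumption}

Put $\tL=L_\alpha\wedge1$ and $\tU=U_\alpha\vee\zeta\vee1$. Because $\bar p=1$ is always allowed, these are exactly the assumptions behind \eqref{old}. They involve neither incoherence nor singular values, and $p$ may be arbitrarily small. Define
\[
\dfX=r(n-q)+(r-s)d .
\]

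\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A4} hold, and use any pilot.

(a) Under tuning (I), for every $t>0$, with probability at least $1-2e^{-t}$,
\begin{align*}
\norm{\wh\bX-\bX_\star}_F^2&\le c\kappa\Big[\frac{\bar p}{p^2}\,\dfX+\frac tp\Big],\\
\norm{\wh\bZ-\bZ_\star}_F^2&\le c\kappa\Big[\frac{\bar p}{p^2}\{r(n+m)-sq\}+\frac tp\Big].
\end{align*}
Both bounds also hold in expectation, without the term $t/p$.

(b) Under tuning (II), with probability at least $1-4/(n+D)$,
\[
\norm{\wh\bX-\bX_\star}_F^2+\norm{\wh\bZ-\bZ_\star}_F^2\le\frac{c\kappa}{p^2}\Big[r\min\{\gamma,\bar p(n-q+m)\Lambda\}+(r-s)\gamma+r\Lambda^2\Big].
\]
\end{theorem}

Part (b) implies the bound \eqref{old}, with the same probability and with $\log^2$ in place of $\log^3$, however uneven the sampling is. Part (a) has no logarithmic term. This matters because calibration permits consistent recovery when most columns contain no observation. For instance, if $s=r$, $\bar p\asymp p$ and $\kappa$ is fixed, the mean squared error per feature entry is $O\{r/(pd)\}$, even if $pn\to0$.

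Theorem \ref{T1} would also hold with the pilot $\bC$, which ignores the observed features. A good pilot does better. With $\sigma_0=\infty$, define for $F\ge0$
\begin{align*}
\seff(F)&=\min_{a\in\{0,\dots,s\}}\Big\{s-a+\frac{F^2}{\sigma_a^2}\Big\},\\
\dfZ(F)&=rm+(r-s)n+(n-q)\,\seff(F).
\end{align*}
The choice $a=0$ shows that $\dfZ(F)\le r(n+m)-sq$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A4} hold, and use tuning (I). With the pilot \eqref{HT},
\[
\E\norm{\wh\bZ-\bZ_\star}_F^2\le c\kappa\,\frac{\tU}{\tL}\,\frac{\bar p}{p^2}\,\dfZ\big(\norm{\bZ_\star}_F\big).
\]
With the pilot $\wh\bX$, which does not use the individual $\pi_e$, the same bound holds with an additional factor $r\bar p/p$.
\end{theorem}

The estimator needs neither $\norm{\bZ_\star}_F$ nor the best index $a$. No linear relation between $\bX_\star$ and $\bZ_\star$ is assumed beyond the bound on their joint rank.

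For the lower bounds, the constraint $\norm{\bM}_\infty\le\alpha$ must leave room for perturbations. Call a unit vector $x\in\R^N$ \emph{$\mu$-flat} if $N\norm{x}_\infty^2\le\mu$.

\begin{assumption}\label{A5}
We have $\norm{\bC}_\infty\le\alpha/2$. For some $\mu\ge2$, the columns of $\bU$, of $\bV$ and of some orthonormal basis $\bK\in\R^{n\times k}$ of $\ker\bA$ are $\mu$-flat.
\end{assumption}

If $\bA$ averages over equal groups that partition the rows, then the entries of $\bC$ are the group means, and products of discrete cosine vectors give a $4$-flat basis of $\ker\bA$. For $F>0$, consider the class
\[
\mathcal M(F)=\big\{\bM=[\bX,\bZ]:\ \rank(\bM)\le r,\ \norm{\bM}_\infty\le\alpha,\ \bA\bX=\bB,\ \norm{\bZ}_F\le F\big\}.
\]

\begin{theorem}\label{T3}
Fix $(\bA,\bB)$ and $(\pi_e)$. Let Assumptions \ref{A1}, \ref{A3} and \ref{A5} hold, and let the feature noise be standard Gaussian. Suppose that $s\le r\le d\wedge m$ and $r-s\le n-q$, and that
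\begin{align}\label{room}
\frac{\dfX}{\tU\bar p}\le\frac{\alpha^2nd}{32\mu^2\Lambda},\qquad F^2\le\frac{\alpha^2nm}{32\mu^2\Lambda}.
\end{align}
Then, with infima over all estimators, including those that use $(\pi_e)$,
\begin{align*}
\inf_{\check\bX}\sup_{\mathcal M(F)}\E\norm{\check\bX-\bX}_F^2&\ge c\,\frac{\dfX}{\tU\bar p},\\
\inf_{\check\bZ}\sup_{\mathcal M(F)}\E\norm{\check\bZ-\bZ}_F^2&\ge c\min\Big\{F^2,\frac{\dfZ(F)}{\tU\bar p}\Big\}.
\end{align*}
\end{theorem}

The zero estimator of $\bZ$ has risk at most $F^2$, and $\dfZ$ is nondecreasing. Hence, in the setting of Theorem \ref{T3}, with $\bar p\asymp p$ and $\alpha,\delta,\tL,\tU$ fixed, the minimax risks of the two blocks are of exact order
\[
\frac{\dfX}{p}\qquad\text{and}\qquad\min\Big\{F^2,\frac{\dfZ(F)}{p}\Big\}.
\]
The quantities $\mu$ and $\Lambda$ affect only the range \eqref{room}, which stops a factor $32\mu^2\Lambda$ short of the trivial levels $\alpha^2nd$ and $\alpha^2nm$.

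\begin{remark}\rm
The gain for the features is stable under errors in $\bB$. Run \eqref{Xhat} with tuning (I) and with $\bB'=\bA\bC'$ in place of $\bB$, where $\bC'=\bA^+\bB'$ has rank at most $r$. The matrix $\bX^0=\bC'+\bN\bX_\star\bC^+\bC'+\bN\bX_\star(\bI-\bV\bV\trans)$ is feasible. Its second component has rank at most $r-s$, and $\bX^0-\bX_\star=(\bI+\bN\bX_\star\bC^+)(\bC'-\bC)$. Lemma \ref{oracle}(a) therefore gives
\[
\E\norm{\wh\bX-\bX_\star}_F^2\le c\kappa\frac{\bar p}{p^2}\dfX+c\frac{\tU\bar p}{\tL p}\Big(1+\frac{\norm{\bX_\star}^2}{\sigma_s^2}\Big)\norm{\bC'-\bC}_F^2 .
\]
\end{remark}

\section{Examples}
We evaluate the bounds for three kinds of calibration. Sampling is uniform with known probability $p$, and $\alpha,\delta,\tL,\tU$ are fixed. Table \ref{tab} lists the resulting orders.

\begin{table}[ht]
\centering
\caption{Upper Bounds on $p$ Times the Squared Error, up to Constants.}\label{tab}
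\begin{tabular}{lcc}
\toprule
Calibration & Features & Target\\
\midrule
Any, by the earlier bound \eqref{old} at best & $r(n+d+m)$ & $r(n+d+m)$\\
Column means, $r\ge2$ & $r(n+d)$ & $r(n+m)$\\
Group means, $s=r$, $\sigma_r^2\gtrsim nd/r$ & $rn$ & $rm(1+n/d)$\\
$n-k$ exactly known feature rows, $s=r$ & $rk$ & $r(k+m)$\\
\bottomrule
\end{tabular}
\end{table}

1. \textbf{Column means}. This is the calibration in the simulations of \cite{wang}. Here $s\le q=1$, so for $r\ge2$ we have $\dfX\asymp r(n+d)$ and $\dfZ\asymp r(n+m)$. Under the conditions of Theorem \ref{T3}, no method can gain more than a constant factor from it in the minimax sense.

2. \textbf{Group means}. Suppose that the feature means of $q\ge r$ groups have rank $r$. Then the term $rd$ disappears from the feature error. If also $\sigma_r^2\gtrsim nd/r$, then $\seff(\norm{\bZ_\star}_F)\lesssim rm/d$, because $\norm{\bZ_\star}_F^2\le\alpha^2nm$. For example, let $q=r$ be fixed, $d=n^2$, $m=n^{1/2}$ and $p=n^{-3/4}$. The bound on the mean squared error per feature entry falls from $n^{-1/4}$ to $n^{-5/4}$, and the error per target entry is $O(n^{-1/4})$. Without calibration, no estimator of the target is uniformly consistent here, since the features may vanish and most individuals have no observed response.

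3. \textbf{Known rows}. Suppose that the features of all but $k$ individuals are known exactly and have rank $r$. Then $k$ replaces $n$ in both errors, whatever the singular values are.

\section{Conclusion}
The value of a calibration constraint is governed by the ranks of $\bA$ and $\bB$ and, for the target, by the singular values of $\bA^+\bB$. It ranges from a constant factor to a power of the dimension, and convex programs attain it. Three questions remain open. We have not determined the optimal dependence on $\bar p/p$. With unknown feature probabilities, our target bound may exceed the lower bound by a factor $r$. Finally, the lower bounds are sharp only in the range \eqref{room}.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{Appendix}
The appendix has five parts:
\begin{itemize}
\item Section \ref{SA} lists the standard results that we use;
\item Sections \ref{SB}, \ref{SC} and \ref{SD} prove Theorems \ref{T1}, \ref{T2} and \ref{T3};
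\item Section \ref{SE} states and proves the lemmas, none of which depends on the theorems.
\end{itemize}

\section{PRELIMINARY}\label{SA}
\textbf{(F1)} If $\rank(\bS)\le\rho$, then for every $\bDelta$,
\[
\norm{\bDelta}_\star+\norm{\bS}_\star-\norm{\bS+\bDelta}_\star\le\sqrt{8\rho}\,\norm{\bDelta}_F .
\]
This is the usual decomposability argument; see \cite{klopp14}. Let $\bDelta'$ be $\bDelta$ projected off the column and row spaces of $\bS$, and let $\bDelta''=\bDelta-\bDelta'$. Then $\norm{\bS+\bDelta'}_\star=\norm{\bS}_\star+\norm{\bDelta'}_\star$, so the left side is at most $2\norm{\bDelta''}_\star$. Moreover, $\rank(\bDelta'')\le2\rho$ and $\norm{\bDelta''}_F\le\norm{\bDelta}_F$.

\textbf{(F2)} (Donsker--Varadhan.) For probability measures $\Pi,\Pi_0$ and a bounded measurable function $\Psi$, we have $\int\Psi\,d\Pi\le{\rm KL}(\Pi,\Pi_0)+\log\int e^\Psi d\Pi_0$.

\textbf{(F3)} (Contraction with an offset \cite{meir}.) Let $\varepsilon_e$ be independent uniform signs, let each $\varphi_e$ be $\omega_e$-Lipschitz, and let $G$ be any function. Then, over any set of vectors $x$,
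\[
\E\sup_x\Big\{G(x)+\sum_e\varepsilon_e\varphi_e(x_e)\Big\}\le\E\sup_x\Big\{G(x)+\sum_e\varepsilon_e\omega_ex_e\Big\}.
\]

\textbf{(F4)} (\cite[Theorem 6.2]{tropp}.) Let $\bT_e$ be independent centered symmetric $N\times N$ matrices with $\E\bT_e^j\preceq(j!/2)\bG_e^2$ for all $j\ge2$, and let $v=\norm{\sum_e\bG_e^2}$. Then
\[
\Prob\Big\{\lambda_{\max}\Big(\sum_e\bT_e\Big)\ge x\Big\}\le N\exp\{-x^2/(2v+2x)\}.
\]

\textbf{(F5)} (\cite[Corollary 3.12]{bvh}.) Let $\bT$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $x_0$. If $\max_i\sum_j\E T_{ij}^2\le v$, then $\Prob(\norm{\bT}\ge3\sqrt v+x)\le N\exp(-cx^2/x_0^2)$.

\textbf{(F6)} (\cite[Theorem 2.5]{tsybakov}.) Consider $J+1\ge3$ parameters at pairwise semi-distance at least $2x$, with laws $\Prob_0,\dots,\Prob_J$. Suppose that ${\rm KL}(\Prob_j,\Prob_0)\le(\log J)/10$ for all $j$. Then every estimator has error at least $x$ with probability at least $1/10$ under one of these laws.

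\section{PROOF OF THEOREM 1}\label{SB}
\begin{proof}
We apply Lemma \ref{oracle} to each block, with the truth as the comparison matrix. For the target we condition on the pilot, which is independent of the responses and their indicators. By Lemma \ref{ranks}, the ranks $\rho_l$ of the five components of the truth satisfy
\[
\rho_1\le k\wedge s,\quad\rho_2\le r-s,\quad\rho_3\le s\wedge m,\quad\rho_4\le r,\quad\rho_5\le r-s .
\]
Also $h_1=k\vee s$, $h_2\le k+d$, $h_3=s\vee m$, $h_4\le k+m$ and $h_5\le q+m$.

(a) For the features,
\[
\rho_1h_1+\rho_2h_2\le ks+(r-s)(k+d)=\dfX,\qquad\nu_1+\nu_2\le2k\le2\,\dfX .
\]
For the target, since $\nu_l\le m$ and $sq\le rn$,
\[
\sum_{l=3}^5(\rho_lh_l+\nu_l)\le6rm+rk+(r-s)q\le6\{r(n+m)-sq\}.
\]
Parts (a) and (b) of Lemma \ref{oracle} now give the bounds in expectation and in probability.

(b) For $l=1,3,4$, we have $\rho_l\le r$ and $\rho_lh_l\le r(k+m)$. Hence $\rho_l\Gamma_l\le r\min\{\gamma,\bar p(k+m)\Lambda\}+r\Lambda^2$. For $l=2,5$, we have $\rho_l\Gamma_l\le(r-s)\gamma+r\Lambda^2$. Apply Lemma \ref{oracle}(c) to both blocks and take a union bound.
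\end{proof}

\section{PROOF OF THEOREM 2}\label{SC}
\begin{proof}
We compare $\wh\bZ$ with a matrix whose fourth component has reduced rank. Fix $a\in\{0,\dots,s\}$. Let $\bU_a,\bSigma_a,\bV_a$ consist of the $a$ leading singular triples of $\bC$, and put
\begin{align}\label{Wa}
\bW_a=\bV_a\bSigma_a^{-1}\bU_a\trans\bZ_\star,\qquad\bW_0=\bzero .
\end{align}
This matrix is deterministic, and $\norm{\bW_a}_F\le\norm{\bZ_\star}_F/\sigma_a$. Define
\[
\bZ^0=\bZ_\star+\bP_4(\wt\bX-\bX_\star)\bW_a .
\]
The columns of $\wt\bX\bW_a$ lie in the range of $\bP_3$, so $\bP_4\bZ^0=\bP_4(\bZ_\star-\bX_\star\bW_a)$. By Lemma \ref{ranks}, this matrix has rank at most $r-a$, and $\bP_5\bZ^0=\bP_5\bZ_\star$ has rank at most $r-s$. For $\bZ^0$ we thus have
\begin{align*}
\sum_{l=3}^5(\rho_lh_l+\nu_l)&\le sm+(r-a)(k+m)+(r-s)(q+m)+3m\\
&\le6rm+(r-s)n+(s-a)k .
\end{align*}
Given the pilot, $\bZ^0$ is fixed. Apply Lemma \ref{oracle}(a) conditionally and take expectations:
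\begin{align}\label{twostage}
\E\norm{\wh\bZ-\bZ_\star}_F^2\le c\kappa\frac{\bar p}{p^2}\{rm+(r-s)n+(s-a)k\}+c\frac{\tU\bar p}{\tL p}\,\E\norm{(\wt\bX-\bX_\star)\bW_a}_F^2 .
\end{align}

For the pilot \eqref{HT}, $\wt\bX-\bX_\star=\bN(\bX^{\rm HT}-\bX_\star)$. The entries of $\bX^{\rm HT}-\bX_\star$ are independent and centered, with variances at most $(\alpha^2+\zeta)/p\le\kappa/p$. Therefore
\[
\E\norm{(\wt\bX-\bX_\star)\bW_a}_F^2\le\frac\kappa p\norm{\bN}_F^2\norm{\bW_a}_F^2\le\frac{\kappa k}{p}\,\frac{\norm{\bZ_\star}_F^2}{\sigma_a^2}.
\]
Insert this in \eqref{twostage} and minimize over $a$ to obtain the first claim.

Now take the pilot $\wh\bX$. If $s<r$, then $\dfZ\ge n+m$, and the claim follows from Theorem \ref{T1}(a). If $s=r$, then $\dfX=rk$, and Theorem \ref{T1}(a) gives
\[
\E\norm{(\wh\bX-\bX_\star)\bW_a}_F^2\le c\kappa\frac{\bar p}{p^2}\,rk\,\frac{\norm{\bZ_\star}_F^2}{\sigma_a^2}.
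\]
The claim again follows from \eqref{twostage}.
\end{proof}

\section{PROOF OF THEOREM 3}\label{SD}
\begin{proof}
Put $v=1/(160\tU\bar p)$. We construct one family of matrices for each term of $\dfX$ and $\dfZ(F)$, and apply Lemma \ref{packing} to it. Terms equal to zero are skipped. Recall that the discrete cosine basis is orthonormal and $2$-flat in every dimension.

We first record how the entries are controlled. Let $n'\in\{d,m\}$. Let $\bG$ and $\bH$ have orthonormal $\mu$-flat columns in $\R^n$ and $\R^{n'}$. Let the entries of $\bTheta$ have fixed moduli and independent uniform signs. Each entry of $\bG\bTheta\bH\trans$ is a Rademacher sum with variance at most $\mu^2\norm{\bTheta}_F^2/(nn')$. Hoeffding's inequality and a union bound give
\begin{align}\label{flat}
\norm{\bTheta}_F^2\le\frac{\alpha^2nn'}{32\mu^2\Lambda}\quad\Longrightarrow\quad\Prob\Big(\norm{\bG\bTheta\bH\trans}_\infty>\frac\alpha2\Big)\le2nn'e^{-4\Lambda}\le\frac14 .
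\end{align}
This event is invariant under $\bTheta\mapsto-\bTheta$. In each family below, $\bTheta$ has $h$ entries, all equal to $\pm\theta$.

\emph{Step 1: the features.} Take $\bM(\bTheta)=[\bC+\bG\bTheta\bH\trans,\bzero]$ and $\theta^2=v$, with one of the following choices:
\begin{itemize}
\item $\bG=\bK$ and $\bH=\bV$, so $h=ks$;
\item $\bG=\bK$ and $\bH$ consists of $r-s$ cosine vectors, so $h=k(r-s)$;
\item $\bG$ consists of $r-s$ columns of $\bK$ and $\bH$ is the full cosine basis, so $h=(r-s)d$.
\end{itemize}
In each case the rank is at most $r$, and the calibration constraint holds because $\bA\bK=\bzero$. The three values of $h$ sum to $\dfX$. By \eqref{room} and \eqref{flat}, at least half of the sign patterns give members of $\mathcal M(F)$. Lemma \ref{packing}, applied to the family with the largest $h$, gives the lower bound $cv\,\dfX$.

\emph{Step 2: the target, with fixed features.} Take $\bM(\bTheta)=[\bC,\bG\bTheta\bH\trans]$ and $\theta^2=v\wedge(F^2/h)$, with one of the following choices:
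\begin{itemize}
\item $\bG=\bU$ and $\bH$ is the full cosine basis, so $h=sm$;
\item $\bG$ consists of $r-s$ cosine vectors and $\bH$ is the full cosine basis, so $h=(r-s)m$;
\item $\bG$ is the full cosine basis and $\bH$ consists of $r-s$ cosine vectors, so $h=(r-s)n$.
\end{itemize}
The rank is again at most $r$, and the target has Frobenius norm at most $F$. The same argument gives the lower bound $c\min[F^2,v\{rm+(r-s)n\}]$.

\emph{Step 3: the target, moving with the features.} Assume $k,s\ge1$. We claim that there are $j\in\{1,\dots,s\}$ and $w\in(0,1/2]$ with
\begin{align}\label{jw}
w^2j\,\sigma_{s-j+1}^2\le F^2/4,\qquad w^2j\ge\seff(F)/12 .
\end{align}
If $\sigma_s>F$, take $j=1$ and $w=F/(2\sigma_s)$, and note that $\seff(F)\le F^2/\sigma_s^2=4w^2$. Otherwise take $w=1/2$ and the largest $j\le s$ with $j\sigma_{s-j+1}^2\le F^2$. If $j=s$, then $\seff(F)\le j$. If $j<s$, then $(j+1)\sigma_{s-j}^2>F^2$, and the choice $a=s-j$ gives $\seff(F)\le2j+1\le3j$. This proves \eqref{jw}.

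Let $\bU_\circ,\bSigma_\circ,\bV_\circ$ consist of the last $j$ singular triples of $\bC$, so that $\norm{w\bSigma_\circ}_F\le F/2$. Let $\bH$ consist of $j$ cosine vectors in $\R^m$. By \eqref{flat} with a diagonal $\bTheta$, we can choose the signs of the columns of $\bH$ so that $\norm{w\bU_\circ\bSigma_\circ\bH\trans}_\infty\le\alpha/2$. For $\bTheta\in\R^{k\times j}$, define
\[
\bX(\bTheta)=\bC+\bK\bTheta\bV_\circ\trans,\qquad
\bZ(\bTheta)=w\bX(\bTheta)\bV_\circ\bH\trans=w(\bU_\circ\bSigma_\circ+\bK\bTheta)\bH\trans .
\]
The matrix $\bM(\bTheta)=[\bX(\bTheta),\bZ(\bTheta)]$ has rank at most $s$, and $\bA\bX(\bTheta)=\bB$. Here $h=kj\le\dfX$. We take $\theta^2=v\wedge\{F^2/(4w^2h)\}$, so that $\norm{\bZ(\bTheta)}_F\le F$. By \eqref{room} and \eqref{flat}, at least half of the sign patterns satisfy both $\norm{\bK\bTheta\bV_\circ\trans}_\infty\le\alpha/2$ and $\norm{w\bK\bTheta\bH\trans}_\infty\le\alpha/2$. These patterns, and $\bTheta=\bzero$, give members of $\mathcal M(F)$. Moreover,
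\[
\norm{\bM(\bTheta)-\bM(\bzero)}_F^2=(1+w^2)\norm{\bTheta}_F^2,\qquad\norm{\bZ(\bTheta)-\bZ(\bTheta')}_F=w\norm{\bTheta-\bTheta'}_F .
\]
Lemma \ref{packing} gives the lower bound $cw^2\theta^2kj$. By \eqref{jw}, this is at least $c\min\{F^2,vk\,\seff(F)\}$.

The larger of the bounds from Steps 2 and 3 is at least $c\min\{F^2,v\,\dfZ(F)\}$.
\end{proof}

\section{AUXILIARY LEMMAS}\label{SE}
The last assertion of the first lemma is a form of Wedderburn's rank reduction \cite{chu}.

\begin{lemma}\label{ranks}
For every pilot, $\bP_3,\bP_4,\bP_5$ are projections onto mutually orthogonal subspaces of dimensions $s$, $k$ and $q-s$. With $\bW_a$ as in \eqref{Wa},
\[
\rank(\bN\bX_\star\bQ_2)\le r-s,\qquad\rank(\bP_5\bZ_\star)\le r-s,\qquad\rank(\bZ_\star-\bX_\star\bW_a)\le r-a .
\]
\end{lemma}
\begin{proof}
Since $\bN\bU=\bzero$, the matrix $\bN+\bU\bU\trans$ is a projection of rank $k+s$. Its range contains the columns of $\wt\bX\bV=\bU\bSigma+\bN\wt\bX\bV$. These columns are linearly independent, because $\bU\trans\wt\bX\bV=\bSigma$. This proves the first statement.

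The row space of $\bX_\star$ has dimension at most $r$. It contains the $s$-dimensional row space of $\bC=\bA^+\bA\bX_\star$, which $\bQ_2$ annihilates. This gives the first rank bound.

Let $\mathcal U$ be the column space of $\bM_\star$, so $\dim\mathcal U\le r$. We have $\bP_5\bX_\star=\bP_5(\bC+\bN\bX_\star)=\bzero$ and $\rank(\bX_\star)\ge s$. Hence $\dim(\bP_5\,\mathcal U)\le r-s$, which gives the second bound.

Finally, $\bZ_\star-\bX_\star\bW_a=\bT\bZ_\star$ with $\bT=\bI-\bX_\star\bV_a\bSigma_a^{-1}\bU_a\trans$. Since $\bU_a\trans\bX_\star\bV_a=\bSigma_a$, the $a$ columns of $\bX_\star\bV_a$ are linearly independent and are annihilated by $\bT$. They lie in $\mathcal U$, so $\dim(\bT\,\mathcal U)\le r-a$.
\end{proof}

Lemmas \ref{oracle}--\ref{spectral} concern a single block, with truth $\bS_\star$, estimator $\wh\bS$ and at most three nonrandom components. Write $\bDelta_l=\bP_l\bDelta\bQ_l$, and let $\mathcal V$ be the space of matrices with $\bDelta=\sum_l\bDelta_l$. In both \eqref{Xhat} and \eqref{Zhat}, differences of feasible matrices lie in $\mathcal V$, and $\norm{\bDelta}_F^2=\sum_l\norm{\bDelta_l}_F^2$ on $\mathcal V$. Assumptions \ref{A1}--\ref{A4} are in force.

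\begin{lemma}\label{oracle}
Let $\bS^0$ be a fixed feasible matrix, and let $\rho_l=\rank(\bP_l\bS^0\bQ_l)$.

(a) Under tuning (I), whether or not $\bS_\star$ is feasible,
\[
\E\norm{\wh\bS-\bS_\star}_F^2\le c\kappa\frac{\bar p}{p^2}\sum_l(\rho_lh_l+\nu_l)+c\frac{\tU\bar p}{\tL p}\norm{\bS^0-\bS_\star}_F^2 .
\]

(b) Under tuning (I), if $\bS^0=\bS_\star$, then with probability at least $1-e^{-t}$,
\[
\norm{\wh\bS-\bS_\star}_F^2\le c\kappa\Big\{\frac{\bar p}{p^2}\sum_l(\rho_lh_l+\nu_l)+\frac tp\Big\}.
\]

(c) Under tuning (II), if $\bS^0=\bS_\star$, then with probability at least $1-2/(n+D)$,
\[
\norm{\wh\bS-\bS_\star}_F^2\le\frac{c\kappa}{p^2}\Big(1+\sum_l\rho_l\Gamma_l\Big).
\]
\end{lemma}

We prove this after three preparatory lemmas. Call random twice continuously differentiable functions $\varphi_e:\R\to\R$ \emph{admissible} if there are random variables $\omega_e$ such that the pairs $(\varphi_e,\omega_e)$ are independent and, for all $u,u'$,
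\begin{gather}
\E\exp\{2\varphi_e(u)\}\le1,\qquad\E\exp(120\omega_e)\le1+\pi_e,\label{adm1}\\
\max\{|\varphi_e(u)-\varphi_e(u')|,\ |\varphi_e'(u)|,\ |\varphi_e''(u)|\}\le\omega_e .\label{adm2}
\end{gather}
Admissibility is preserved by deterministic shifts of the arguments.

\begin{lemma}\label{loss}
There are an absolute constant $\beta>0$ and admissible functions $\varphi_e$ with $\varphi_e(0)=0$ such that, for all $\bS$,
\[
\ell(\bS)-\ell(\bS_\star)\ge\frac{\tL p}{320}\norm{\bS-\bS_\star}_F^2-\frac{\tL b^2}{\beta}\sum_e\varphi_e\Big(\frac{S_e-S_{\star,e}}{b}\Big).
\]
\end{lemma}
\begin{proof}
Let $\xi_e=y_e-g_e'(S_{\star,e})$ and $\eta_e=\xi_e/(\tL b)$. In the target block, $\log\E\exp(\lambda\xi_e)=g_e(S_{\star,e}+\lambda)-g_e(S_{\star,e})-\lambda g_e'(S_{\star,e})$. So in both blocks $\E\xi_e=0$, $\E\xi_e^2\le\tU$, and $\E\exp(\lambda\xi_e)\le\exp(\tU\lambda^2/2)$ for $|\lambda|\le\delta$. Since $\tL b\ge128(\tU^{1/2}\vee\delta^{-1})$, it follows that
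\begin{align}\label{eta}
\E\eta_e=0,\qquad\E|\eta_e|\le1/128,\qquad\E\exp(128|\eta_e|)\le4 .
\end{align}
Put $\chi_1(u)=u/(1+u^2)$ and $\chi_2(u)=u^2/(1+u^2)$, and define
\[
Y_e(u)=\eta_e\chi_1(u)+(8|\eta_e|-1/8)\chi_2(u),\qquad
\varphi_e(u)=\beta\{R_eY_e(u)+\pi_e\chi_2(u)/32\}.
\]

\emph{The inequality.} Write $z=S_{\star,e}+bu$. Let $\bar z$ be the point of $[-b,b]$ nearest to $z$, and let $\psi=(\bar z-S_{\star,e})/b$. On $(b,\infty)$ we have $f_e'\ge\bar g_e'-g_e'(0)\ge0$, and likewise $f_e'\le0$ on $(-\infty,-b)$. Together with the $\tL$-strong convexity of $\bar g_e$, this gives
\[
f_e(z)-f_e(S_{\star,e})\ge f_e(\bar z)-f_e(S_{\star,e})\ge\tL b^2(\psi^2/2-\eta_e\psi).
\]
Recall that $|S_{\star,e}|\le b/2$. If $|u|\le1/2$, then $\psi=u$. Otherwise $\psi$ has the sign of $u$, $1/2\le|\psi|\le3/2$ and $\chi_2(u)\ge1/5$. In both cases $\psi^2\ge\chi_2(u)/4$ and $|\psi-\chi_1(u)|\le8\chi_2(u)$. Hence
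\[
R_e\{f_e(z)-f_e(S_{\star,e})\}\ge-\tL b^2R_eY_e(u)=\tL b^2\{\pi_e\chi_2(u)/32-\varphi_e(u)/\beta\}.
\]
Next, $\chi_2(u)\ge u^2/10$ if $|u|\le3$, and $|z|-b\ge b|u|/2$ if $|u|>3$. Thus $b^2\chi_2(u)+(|z|-b)_+^2\ge b^2u^2/10$. Adding the quadratic term of $\ell$ and summing over $e$ proves the inequality.

\emph{Admissibility.} Let $G_e=9|\eta_e|+1$. Then $|Y_e(u)|\le G_e\chi_2(u)^{1/2}$, and $\E Y_e(u)\le-\chi_2(u)/16$ by \eqref{eta}. Using $\exp(x)\le1+x+x^2\exp(|x|)/2$ and \eqref{eta}, we obtain for a small absolute $\beta$
\[
\E\exp\{2\beta Y_e(u)\}\le1-\frac{\beta\chi_2(u)}8+2\beta^2\chi_2(u)\,\E\{G_e^2\exp(2\beta G_e)\}\le1-\frac{\beta\chi_2(u)}{16}.
\]
So $\E\exp\{2\beta R_eY_e(u)\}\le\exp\{-\beta\pi_e\chi_2(u)/16\}$, which is the first part of \eqref{adm1}. The oscillations and the first two derivatives of $\chi_1$ and $\chi_2$ are bounded by $2$. Hence \eqref{adm2} holds with $\omega_e=2\beta(R_eG_e+\pi_e)$. Finally, by \eqref{eta}, for a small absolute $\beta$,
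\[
\E\exp(120\omega_e)\le\exp\big[\pi_e\{240\beta+\E\exp(240\beta G_e)-1\}\big]\le\exp(\pi_e/2)\le1+\pi_e .\qedhere
\]
\end{proof}

The next lemma replaces the usual bound on the operator norm of the noise, which is too large under sparse sampling. It uses the variational method with Gaussian perturbations of Catoni and Giulini \cite{catoni}; see \cite{mai} for variational bounds in Bayesian MC. We combine it with an averaging step in the spirit of Maurey's empirical method \cite{pisier}, and with a small-ball step similar to the Gaussian rounding in \cite{depersin}.

\begin{lemma}\label{logfree}
For admissible $\varphi_e$, there is a random variable $T\ge0$ with $\Prob(T>t)\le e^{-t}$ for all $t>0$ such that, simultaneously for all $\bDelta\in\mathcal V$,
\[
\sum_e\varphi_e(\Delta_e)\le\sum_l\big\{11\sqrt{\bar ph_l}\,\norm{\bDelta_l}_\star+3\nu_l\big\}+T .
\]
\end{lemma}
\begin{proof}
Put $\theta_l=(\bar ph_l)^{1/2}$.

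\emph{Step 1: a reference measure.} Under $\Pi_0$, independently for each $l$, draw $J_l\ge1$ with $\Pi_0(J_l=j)=2^{-j}$. Then draw independent vectors $x_{lj}\sim N(0,\bP_l)$ and $z_{lj}\sim N(0,\bQ_l)$ for $j\le2J_l$. Set
\[
\bF=\sum_l\frac1{\theta_l}\sum_{j=1}^{J_l}x_{lj}z_{lj}\trans,\qquad
\bF'=\sum_l\frac1{\theta_l}\sum_{j=J_l+1}^{2J_l}x_{lj}z_{lj}\trans,\qquad
w_e=(F_e-F_e')^2\wedge1,
\]
and let $\Psi=\sum_e\{\varphi_e(F_e)+60\omega_ew_e-\pi_ew_e/2\}$. Fix $\bF$ and $\bF'$. By convexity, $\exp(wx)\le1+w\{\exp(x)-1\}$ for $w\in[0,1]$. So the Cauchy--Schwarz inequality and \eqref{adm1} give
\[
\E\exp\{\varphi_e(F_e)+60\omega_ew_e\}\le(1+\pi_ew_e)^{1/2}\le\exp(\pi_ew_e/2).
\]
By independence and Fubini's theorem, $\E\int\exp(\Psi)\,d\Pi_0\le1$. By Markov's inequality, $T=\{\log\int\exp(\Psi)\,d\Pi_0\}_+$ has the required tail.

\emph{Step 2: a measure with mean $\bDelta$.} Fix $\bDelta\in\mathcal V$ and put $t_l=\norm{\bDelta_l}_\star$. By the singular value decomposition, $\bDelta_l=\bG_l\bH_l\trans$ with $\bP_l\bG_l=\bG_l$, $\bQ_l\bH_l=\bH_l$ and $\norm{\bG_l}_F^2=\norm{\bH_l}_F^2=t_l$. Under $\Pi$, fix $J_l=\lfloor\theta_lt_l/\nu_l\rfloor+1$, and draw the pairs $(x_{lj},z_{lj})$ independently with the law of
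\[
\big(x+\sqrt{\theta_l/J_l}\,\bG_lg,\ \ z+\sqrt{\theta_l/J_l}\,\bH_lg\big).
\]
Here $x\sim N(0,\bP_l)$, $z\sim N(0,\bQ_l)$ and $g\sim N(0,\bI)$ are independent. Then $\E_\Pi\bF=\bDelta$, and $\bF'$ is an independent copy of $\bF$.

Given $g$, a pair is a Gaussian shift of its reference law. By convexity of the divergence, each pair contributes at most $(\theta_l/2J_l)\,\E(\norm{\bG_lg}^2+\norm{\bH_lg}^2)=\theta_lt_l/J_l$. Since $J_l\le J_l\nu_l\le\theta_lt_l+\nu_l$,
\begin{align}\label{KL}
{\rm KL}(\Pi,\Pi_0)\le\sum_l(J_l\log2+2\theta_lt_l)\le\sum_l(3\theta_lt_l+\nu_l).
\end{align}
Let $v_e={\rm Var}_\Pi(F_e)$. Centered jointly Gaussian scalars satisfy ${\rm Var}(xz)\le2\,\E x^2\,\E z^2$. Summing this over the entries gives
\begin{align}\label{var}
\sum_e\pi_ev_e&\le\sum_l\frac{2\bar pJ_l}{\theta_l^2}\Big(\nu_l+\frac{\theta_lt_l}{J_l}\Big)\Big(h_l+\frac{\theta_lt_l}{J_l}\Big)\notag\\
&\le2\sum_l\Big(J_l\nu_l+2\theta_lt_l+\frac{\bar pt_l^2}{J_l}\Big)\le\sum_l(8\theta_lt_l+2\nu_l).
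\end{align}
The last step uses $J_l\ge\theta_lt_l/\nu_l$ and $\bar p\nu_l\le\theta_l^2$.

\emph{Step 3: returning to $\bDelta$.} Taylor's formula at $\Delta_e=\E_\Pi F_e$ and the oscillation bound in \eqref{adm2} give
\[
\varphi_e(\Delta_e)\le\E_\Pi\varphi_e(F_e)+\omega_e(v_e\wedge1).
\]
Under $\Pi$, the variable $H=F_e-F_e'$ is a Gaussian quadratic form with mean zero and variance $2v_e$. It can be written as $\sum_i\lambda_i(g_i^2-1)$ with independent standard Gaussian $g_i$. Hence $\E_\Pi H^4=3(\E_\Pi H^2)^2+48\sum_i\lambda_i^4\le15(\E_\Pi H^2)^2$. The Paley--Zygmund inequality yields $\Pi(H^2\ge v_e)\ge1/60$, so
\[
(v_e\wedge1)/60\le\E_\Pi w_e\le2v_e .
\]
Consequently, by (F2),
\[
\sum_e\varphi_e(\Delta_e)\le\E_\Pi\Psi+\sum_e\pi_ev_e\le T+{\rm KL}(\Pi,\Pi_0)+\sum_e\pi_ev_e .
\]
The variable $T$ does not depend on $\bDelta$, so \eqref{KL} and \eqref{var} complete the proof.
\end{proof}

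\begin{lemma}\label{spectral}
Let the $\varphi_e$ be admissible with $\varphi_e(0)=0$, and let $\Gamma_l$ be as in tuning (II). With probability at least $1-2/(n+D)$, for all $\bDelta\in\mathcal V$,
\[
\sum_e\varphi_e(\Delta_e)\le c\sum_l\sqrt{\Gamma_l}\,\norm{\bDelta_l}_\star+2 .
\]
\end{lemma}
\begin{proof}
Put $N=n+D\ge3$. Let $\bOmega$ have entries $\varepsilon_e\omega_e$, with independent uniform signs $\varepsilon_e$. We first show that $\lambda_l=c\sqrt{\Gamma_l}$, for a large $c\ge1$, satisfies
\begin{align}\label{opnorm}
\Prob(\norm{\bP_l\bOmega\bQ_l}>\lambda_l)\le N^{-12}.
\end{align}
By \eqref{adm1}, $\E\omega_e^2\le\pi_e$ and $\E\omega_e^j\le j!\,\pi_e$ for $j\ge1$. For $e=(i,i')$, let $\bH_e$ be the symmetric dilation of the product of column $i$ of $\bP_l$ and row $i'$ of $\bQ_l$. Then $\norm{\bH_e}\le1$ and
\[
\Big\Vert\sum_e\pi_e\bH_e^2\Big\Vert\le\max\Big\{\max_i\sum_{i'}\pi_{ii'}(\bQ_l)_{i'i'},\ \max_{i'}\sum_i\pi_{ii'}(\bP_l)_{ii}\Big\}\le\bar ph_l .
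\]
The odd moments of $\varepsilon_e\omega_e\bH_e$ vanish, and its even moments of order $j$ are at most $j!\,\pi_e\bH_e^2$. So (F4) gives $\norm{\bP_l\bOmega\bQ_l}\le c\{(\bar ph_l\Lambda)^{1/2}+\Lambda\}$ with probability at least $1-N^{-12}$.

Alternatively, split $\bOmega=\bOmega'+\bOmega''$, where $\bOmega'$ keeps the entries with $\omega_e\le\sqrt\Lambda$. By (F5) applied to the dilation, $\norm{\bOmega'}\le3\sqrt\gamma+c\Lambda$ with probability at least $1-N^{-13}$. The remaining entries satisfy
\[
\E|\Omega''_e|^j\le j!\exp(-\sqrt\Lambda)\,\E\{\exp(2\omega_e)-1\}\le j!\,\pi_e/\Lambda .
\]
The preceding use of (F4), now with identity projections, has $v\le2\gamma/\Lambda$. It gives $\norm{\bOmega''}\le c(\sqrt\gamma+\Lambda)$ with probability at least $1-N^{-13}$. Since $\norm{\bP_l\bOmega\bQ_l}\le\norm{\bOmega}$, the better of the two estimates proves \eqref{opnorm}.

Let $\mathcal K$ be the set of $\bDelta\in\mathcal V$ with $\max_l\norm{\bDelta_l}_\star\le N^3$, and let
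\[
\Xi=\sup_{\mathcal K}\Big\{\sum_e\varphi_e(\Delta_e)-2\sum_l\lambda_l\norm{\bDelta_l}_\star\Big\}\ge0 .
\]
Jensen's inequality and \eqref{adm1} give $\E\varphi_e(u)\le0$. By symmetrization, (F3) and trace duality,
\[
\E\Xi\le2\,\E\sup_{\mathcal K}\Big\{\sum_e\varepsilon_e\omega_e\Delta_e-\sum_l\lambda_l\norm{\bDelta_l}_\star\Big\}\le2N^3\sum_l\E(\norm{\bP_l\bOmega\bQ_l}-\lambda_l)_+ .
\]
Each of the last expectations is at most $(\E\norm{\bOmega}_F^2)^{1/2}N^{-6}\le N^{-5}$. Hence $\E\Xi\le6N^{-2}$ and $\Prob(\Xi>2)\le1/N$. Also $\Prob(\sum_e\omega_e>N^3)\le1/N$ by Markov's inequality. Outside these two events, the claim holds on $\mathcal K$. It holds off $\mathcal K$ as well, because there $\sum_e\varphi_e(\Delta_e)\le\sum_e\omega_e\le N^3\le\sum_l\lambda_l\norm{\bDelta_l}_\star$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{oracle}]
Let $\bDelta=\wh\bS-\bS^0$ and $u_e^0=(S^0_e-S_{\star,e})/b$, and take $\varphi_e$ from Lemma \ref{loss}. Under tuning (I), apply Lemma \ref{logfree} to the functions $\varphi_e(u_e^0+\cdot)$ and the matrix $\bDelta/b$, and put $T'=3\sum_l\nu_l+T$. In case (c), work on the event of Lemma \ref{spectral} and put $T'=2$. If $c_0$ is large enough, Lemma \ref{loss} gives in either case
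\[
\frac{\tL p}{320}\norm{\wh\bS-\bS_\star}_F^2\le\ell(\wh\bS)-\ell(\bS_\star)+\sum_l\tau_l\norm{\bDelta_l}_\star+\frac{\tL b^2}\beta T' .
\]
By optimality, $\ell(\wh\bS)\le\ell(\bS^0)+\sum_l\tau_l(\norm{\bP_l\bS^0\bQ_l}_\star-\norm{\bP_l\wh\bS\bQ_l}_\star)$. Put $\tau^2=8\sum_l\rho_l\tau_l^2$. Then (F1) and the Cauchy--Schwarz inequality give
\[
\frac{\tL p}{320}\norm{\wh\bS-\bS_\star}_F^2\le\ell(\bS^0)-\ell(\bS_\star)+\tau\norm{\bDelta}_F+\frac{\tL b^2}\beta T' .
\]
Moreover,
\[
\tau\norm{\bDelta}_F\le\frac{\tL p}{640}\big(\norm{\wh\bS-\bS_\star}_F^2+\norm{\bS^0-\bS_\star}_F^2\big)+\frac{320\tau^2}{\tL p}.
\]
Rearranging, we obtain
\begin{align}\label{master}
\norm{\wh\bS-\bS_\star}_F^2\le\norm{\bS^0-\bS_\star}_F^2+\frac{640}{\tL p}\{\ell(\bS^0)-\ell(\bS_\star)\}+c\kappa\Big(\frac{1}{p^2}\sum_l\rho_l\Gamma_l+\frac{T'}p\Big).
\end{align}
With $\bS^0=\bS_\star$, this proves (b) and (c).

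For (a), let $x=S_e^0-S_{\star,e}$. We have $(|S_e^0|-b)_+\le(|x|-b/2)_+\le x^2/(2b)$ and $\E|y_e-g_e'(0)|\le\tU^{1/2}+\tU\alpha\le2\tU b$. Since $\bar g_e'$ is $\tU$-Lipschitz,
\[
\E\{f_e(S_e^0)-f_e(S_{\star,e})\}\le\tU x^2/2+\tU x^2 .
\]
Also $(|S^0_e|-b)_+^2\le x^2$. Hence $\E\{\ell(\bS^0)-\ell(\bS_\star)\}\le3\tU\bar p\,\norm{\bS^0-\bS_\star}_F^2$. Taking expectations in \eqref{master} and using $\E T\le1$ proves (a). If every component has been dropped, then $\wh\bS=\bS^0$ and there is nothing to prove.
\end{proof}

\begin{lemma}\label{packing}
In the setting of Theorem \ref{T3}, let $\bM(\cdot)$ be a map from $\R^h$ to $\R^{n\times D}$, and let $\bS(\cdot)$ be one of its two blocks. Suppose that, for some $w>0$ and all $\bTheta,\bTheta'$,
\[
\norm{\bM(\bTheta)-\bM(\bzero)}_F^2\le2\norm{\bTheta}_F^2,\qquad\norm{\bS(\bTheta)-\bS(\bTheta')}_F=w\norm{\bTheta-\bTheta'}_F .
\]
Let $0<\theta^2\le1/(160\tU\bar p)$. Let $\mathcal E=-\mathcal E$ contain at least half of the points of $\{\pm\theta\}^h$, and suppose that $\bM(\bTheta)\in\mathcal M(F)$ for all $\bTheta\in\mathcal E\cup\{\bzero\}$. Then the minimax squared Frobenius risk for this block over $\mathcal M(F)$ is at least $cw^2\theta^2h$.
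\end{lemma}
\begin{proof}
Extend a pair $\pm\bTheta\in\mathcal E$ to a maximal subset of $\mathcal E$ whose points differ pairwise in more than $h/4$ coordinates. Let $J$ be its size. By Hoeffding's inequality, a Hamming ball of radius $h/4$ has at most $2^he^{-h/8}$ points. So $J\ge\max(2,e^{h/8}/2)$, and hence $\log J\ge h/16$. These $J$ points and $\bzero$ give blocks at pairwise distance at least $w\theta\sqrt h$.

For $\bM,\bM'\in\mathcal M(F)$, Assumption \ref{A3} bounds the Kullback--Leibler divergence between the laws of the data by $\tU\bar p\,\norm{\bM-\bM'}_F^2/2$. The divergence from the law under each $\bM(\bTheta)$ to the law under $\bM(\bzero)$ is therefore at most $\tU\bar p\theta^2h\le h/160\le(\log J)/10$. The claim follows from (F6).
\end{proof}

\end{document}
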